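\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{times}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Vio}{\mathrm{Vio}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{One-point Zeroth-order Functional Constrained Optimization:\\ The Minimax Rate for Convex Problems with Adaptive Oracles}
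\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider convex optimization over a convex body in $\R^n$ with $m$ functional constraints. Each oracle call returns one bounded noisy evaluation of a single function, and the noise cannot be reused. The functions may change in response to earlier queries, provided that some point remains feasible throughout. We give an algorithm, which is not computationally efficient, whose regret and cumulative constraint violation after $T$ calls are $\tO(\sqrt{(n^3+m)T})$. No Lipschitz, smoothness or Slater assumption is needed. We prove that this rate is optimal up to logarithmic factors on the unit ball when $T\geq\max\{n^4,m\}$. Taking $m=0$ shows that, in this range, bandit convex optimization against adaptive adversaries has minimax regret $n^{3/2}\sqrt T$ up to logarithmic factors, the rate conjectured by Bubeck, Lee and Eldan. For fixed functions, the algorithm finds an $\epsilon$-optimal and $\epsilon$-feasible point with $\tO((n^3+m)/\epsilon^2)$ calls. The $n^3$ term of the lower bound uses the adaptivity of the oracle. It is not claimed for fixed functions or for oblivious adversaries.
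\end{abstract}

\section{Introduction}\label{sec:intro}
Let $X\subset\R^n$ be a known convex body and let $f_0,\dots,f_m$ be unknown convex functions on $X$. Our starting point is the problem
\begin{equation}\label{eq:problem}
\min_{x\in X} f_0(x)\quad\text{such that}\quad f_i(x)\leq0,\quad i=1,\dots,m,
\end{equation}
where one oracle call returns a noisy value of one function at one point. \citet{NB22} solve~\eqref{eq:problem} with $\mathcal O((m+1)n/\epsilon^2)$ calls in the \emph{two-point} setting, in which a smooth sample function can be evaluated twice with the same noise. They leave two questions open: what can be achieved in the \emph{one-point} setting, where every evaluation has its own noise, and which lower bounds hold in the presence of constraints.

We study both questions in a model that contains~\eqref{eq:problem}. At call $t$ the oracle uses convex functions $f_{t,0},\dots,f_{t,m}$ which may depend on the earlier queries. We call such an oracle \emph{adaptive}. Adaptivity already arises when one solves~\eqref{eq:problem} by a primal-dual method, because the Lagrangian seen by the primal step depends on past queries through the multipliers. It also arises in the two applications of \citet{NB22} when the tuning is done during a single run. In both of them, convexity is an idealization.

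\subsection{Motivating application I: tuning a running sampler}
Suppose the step-size and mass matrix of Hamiltonian Monte Carlo are adjusted between blocks of one chain, subject to constraints on time and on diagnostics. The expected score of the next block depends on the state of the chain, and hence on the hyperparameters tried before. The noise in a wall-clock measurement cannot be reproduced by fixing a seed.

\subsection{Motivating application II: warm-started training}
When a neural network is tuned under latency or memory constraints, a trial often starts from the weights left by the previous trial. The response surface then moves as a result of the search. Validation error and latency are measured by separate experiments, so it is natural to charge for each function separately.

\subsection{Related works}
\emph{Functional constraints.} The method of \citet{NB22} builds on the first-order method of \citet{BDL23}. \citet{AGD26} give accelerated two-point methods and lower bounds, including a bound of order $m/\epsilon^2$ when a call returns one constraint value. For time-varying constraints, \citet{MTY09} show that one cannot in general compete with points that are feasible only on average. Against points that are feasible in every round, \citet{SV24} obtain regret and violation $\tO(\sqrt T)$ using gradients. With one-point feedback, methods based on gradient estimates give rates such as $T^{3/4}$; see \citet{CG19}.

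\emph{One-point feedback.} For $m=0$ our model is bandit convex optimization. Gradient estimates give regret of order $\sqrt n\,T^{3/4}$ for Lipschitz losses \citep{FKM05} and $(nT)^{2/3}$ for smooth losses \citep{ST11} on the ball. \citet{HZ26} extend the first bound to bounded adaptive losses and study when it is minimax optimal. \citet{BLE17} obtain regret $\tO(n^{9.5}\sqrt T)$, and conjecture that $n^{3/2}\sqrt T$ is both attainable and unimprovable. \citet{L20} proves $\tO(n^{5/2}\sqrt T)$ by a minimax argument, and \citet{FHLM24} prove $\tO(n^{7/2}\sqrt T)$ with an efficient algorithm. For a \emph{fixed} loss, $\tO(n^{3/2}\sqrt T)$ is known \citep{LG23,FHLM24}.

For a long time the best lower bound was $n\sqrt T$ \citep{DHK08,S13}. \citet{BLS25} show that the usual information-ratio analysis cannot give less than $n^{3/2}\sqrt T$ up to logarithms, which limits a proof technique and not the algorithms themselves. The strongest lower bounds we know of are due to \citet{RH26}. They hold for a fixed loss and are, up to logarithms, $n^{4/3}\sqrt T$ for regret and $n^{5/2}/\epsilon^2$ for optimization at small $\epsilon$. In the other direction, a recent preprint \citep{Cubic27} reports a dependence on $n$ below $n^3$ for optimizing one fixed function.

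\subsection{Methodology and Main Contributions}
We assume bounded evaluations, convex functions, and a point that is feasible in every round.
\begin{itemize}
\item \textbf{Lower bound.} On the unit ball, for $n\geq C\log T$ and $T\geq n^4$, an adaptive oracle can force regret $c\,n^{3/2}\sqrt T/\log T$. With one constraint it can force the same amount of violation (Theorem~\ref{thm:lower} and Corollary~\ref{cor:lower}). The oracle reveals the direction of the solution only inside a small ball, and keeps this ball centered at the algorithm's own posterior mean.
\item \textbf{Upper bound.} On every convex body, regret and violation $\tO(\sqrt{(n^3+m)T})$ are attainable with one evaluation per round (Theorem~\ref{thm:upper}). The main tool is a Gaussian smoothing whose covariance makes the smoothed Hessian isotropic. The two bounds match up to logarithmic factors on the ball when $T\geq\max\{n^4,m\}$ (Theorem~\ref{thm:minimax}).
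\item \textbf{Oracle complexity.} Problem~\eqref{eq:problem} can be solved with $\tO((n^3+m)/\epsilon^2)$ one-point calls (Corollary~\ref{cor:static}). Thus the number of constraints enters additively.
\end{itemize}
To our knowledge, these are the first matching bounds in $n$, $m$ and $T$ for this model. They concern oracle calls only: our algorithm works with a net of exponential size.

\section{Preliminaries and Methodology}\label{sec:prelim}
\textbf{Notations:} We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|$ for the Euclidean and operator norms. The vector $z$ is standard Gaussian in $\R^n$. For a distribution $\pi$, we write $\pi(f)$ for the mean of $f$ under $\pi$. The letters $c,C$ denote positive universal constants, and $\tO$ hides logarithmic factors. A convex body is compact and convex with nonempty interior. We assume $T\geq3$.

\begin{assumption}[Adaptive one-point oracle]\label{as:oracle}
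In round $t\in[T]$ the oracle first chooses functions $f_{t,0},\dots,f_{t,m}:X\to[-1,1]$, using the earlier queries and answers and its own randomness. Without seeing them, the algorithm draws a point $x_t\in X$ and an index $i_t\in\{0,\dots,m\}$. It then receives $Y_t\in[-1,1]$, whose conditional mean given everything so far is $f_{t,i_t}(x_t)$.
\end{assumption}

\begin{assumption}\label{as:convex}
All $f_{t,i}$ are convex, and $X^*=\{x\in X: f_{t,i}(x)\leq0\text{ for all }t\in[T],\,i\in[m]\}$ is almost surely nonempty.
\end{assumption}

\begin{definition}
The regret and the cumulative violation are
\[
\Reg_T=\sup_{x\in X^*}\sum_{t=1}^T\big(f_{t,0}(x_t)-f_{t,0}(x)\big),\qquad
\Vio_T=\max_{i\in[m]}\Big[\sum_{t=1}^Tf_{t,i}(x_t)\Big]_+ .
\]
For $m=0$ we have $X^*=X$ and set $\Vio_T=0$.
\end{definition}

The upper bound rests on the following stability property. If a Gaussian is suitably fitted to a convex function, then a convex perturbation of size about $\Delta/n$ under that Gaussian cannot lower the minimum by more than $3\Delta$, however far away the new minimizer might be.

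\begin{lemma}\label{lem:stable}
Let $\bar\phi,\phi:\R^n\to\R$ be convex and $\Lambda$-Lipschitz, let $\Delta>0$, and let $L\geq\max\{1,\log(1+4n^2\Lambda/\Delta)\}$. Suppose that
\begin{equation}\label{eq:fit}
\E\nabla\bar\phi(z)=0,\qquad \E[\nabla\bar\phi(z)z^\top]=\frac\Delta n I .
\end{equation}
Then $\E\bar\phi(z)\leq\inf\bar\phi+\Delta$. If moreover $\big(\E(\phi-\bar\phi)^2(z)\big)^{1/2}\leq\Delta/(16n\sqrt L)$, then $\inf\phi\geq\inf\bar\phi-3\Delta$.
\end{lemma}

We use this lemma through the following condition, which is a bound on the decision-estimation coefficient of \citet{FKQR21}.

\begin{definition}\label{def:explore}
Let $\cA$ be a finite set and $\cF$ a convex set of functions $\cA\to[-1,1]$. The pair $(\cA,\cF)$ is \emph{$(\eta,\Psi)$-explorable} if for every $\bar f\in\cF$ there is a distribution $\pi$ on $\cA$ such that
\begin{equation}\label{eq:explore}
\eta\big(\pi(f)-f(y)\big)\leq\tfrac18\,\pi\big((f-\bar f)^2\big)+\Psi\eta^2\qquad\text{for all }f\in\cF,\ y\in\cA .
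\end{equation}
\end{definition}

Our assumptions are invariant under affine maps. For the upper bound we may therefore assume, by John's theorem, that $X$ contains the unit ball and lies in the centered ball of radius $n$. From now on we set
\[
L=6\log\big(n(m+1)T\big),\qquad K=(1-1/T)X .
\]
Let $\cN\subset K$ be a $T^{-4}$-net of $K$ with $\log|\cN|\leq n\log(3nT^4)\leq nL$. Let $\cF_X$ consist of the restrictions to $\cN$ of all convex functions $X\to[-1,1]$.

\begin{lemma}\label{lem:explore}
(a) If $T\geq32$ and $\eta\geq1/T$, then $(\cN,\cF_X)$ is $(\eta,2^{20}n^2L^2)$-explorable.

(b) For every finite $\cA$ and $\eta>0$, the pair $(\cA,[-1,1]^{\cA})$ is $(\eta,24|\cA|)$-explorable.
\end{lemma}

\subsection{Algorithmic Methodology}
The primal and dual steps use the same base learner. It is a version of exploration by optimization \citep{LG21}, in the high-probability form of \citet{FRSS22}.

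For an $(\eta,\Psi)$-explorable pair $(\cA,\cF)$, the learner maintains a distribution $q_t$ on $\cA$, with $q_1$ uniform. In round $t$ it selects a distribution $\pi_t$ on $\cA$, and fully supported distributions $q^{a,o}$ on $\cA$ for $a\in\cA$ and $o\in\{-1,1\}$, such that for all $f\in\cF$ and $y\in\cA$,
\begin{equation}\label{eq:step}
\eta\big(\pi_t(f)-f(y)\big)+\sum_{a,o}\pi_t(a)\,\frac{1+of(a)}2\,\sqrt{\frac{q_t(y)}{q^{a,o}(y)}}\;\leq\;1+\Psi\eta^2+\frac1T .
\end{equation}
It draws $a_t\sim\pi_t$ and receives a number in $[-1,1]$. It rounds this number to a random sign $o_t$ with the same mean, and sets $q_{t+1}=q^{a_t,o_t}$.

\begin{lemma}\label{lem:learner}
A choice satisfying~\eqref{eq:step} always exists. Suppose that in each round there is a loss $\ell_t\in\cF$ which is conditionally independent of $a_t$ given the past, and that the feedback has mean $\ell_t(a_t)$ given the past, $\ell_t$ and $a_t$. Then with probability at least $1-2T^{-3}$, for all $t\leq T$ and $y\in\cA$,
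\[
\sum_{s=1}^t\big(\ell_s(a_s)-\ell_s(y)\big)\leq T\Psi\eta+\frac{1+\frac32\log|\cA|+3\log T}{\eta}+3\sqrt{T\log T}.
\]
\end{lemma}

The \emph{primal learner} uses $(\cN,\cF_X)$ with $\eta=(nLT)^{-1/2}$. The \emph{dual learner} uses $\cA=\{0,\dots,m\}$ and $\cF=[-1,1]^\cA$ with $\eta=(L/((m+1)T))^{1/2}$. In both cases $\Psi$ is given by Lemma~\ref{lem:explore}. For a sufficiently large universal constant $C_1$, put
\[
B=C_1\sqrt{(n^3L^3+mL)\,T}.
\]

\begin{algorithm}[t]
\caption{One-point primal-dual method with penalty doubling}\label{alg:main}
\begin{algorithmic}[1]
\State Set $\lambda\gets1$ and $V\gets0$, and start both learners.
\For{$t=1,\dots,T$}
\State Independently draw $x_t$ from the primal learner and $j_t$ from the dual learner.
\State With probability $1/(1+\lambda)$, query the objective at $x_t$ and set $(Z_t,W_t)\gets(Y_t,0)$. Otherwise query constraint $j_t$ at $x_t$ and set $(Z_t,W_t)\gets(Y_t,Y_t)$; if $j_t=0$, discard the call and use $(0,0)$.
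\State Give feedback $Z_t$ to the primal learner and $-W_t$ to the dual learner. Set $V\gets V+W_t$.
\If{$V\geq4B$} set $\lambda\gets2\lambda$ and $V\gets0$, and restart both learners.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The full procedure is Algorithm~\ref{alg:main}. We comment on three of its steps.
\begin{itemize}
\item Step 3: The dual learner samples one constraint, in the spirit of the sublinear algorithms of \citet{CHW12}. Its action $0$ stands for the constraint $0\leq0$. This action prevents the penalty from rewarding points that satisfy the constraints with a large margin.
\item Step 4: One call gives an unbiased value of the Lagrangian divided by $1+\lambda$.
\item Step 6: The penalty doubles only after a large violation has been observed. We will see that the regret on the objective was then negative by enough to pay for the next phase. This plays the role of the exponential penalty of \citet{SV24}, and removes the need for Lagrange multipliers to exist.
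\end{itemize}

\section{Main results}\label{sec:main}
\subsection{Upper Bound}
\begin{theorem}\label{thm:upper}
Let $X$ be any convex body. Under Assumptions~\ref{as:oracle} and~\ref{as:convex}, there is an algorithm which, with probability at least $1-1/T$, achieves
\[
\Reg_T\leq4B,\qquad \Vio_T\leq14B\,(2+\log_2T).
\]
If $T\geq\max\{32,nL\}$, it is Algorithm~\ref{alg:main}. For smaller $T$ the bounds hold for every algorithm.
\end{theorem}

\begin{corollary}\label{cor:static}
Suppose that~\eqref{eq:problem} is feasible with optimal value $f_0^*$, that the $f_i$ are convex, and that the evaluations are unbiased and lie in $[-1,1]$. Let $\epsilon\in(0,1)$. After $T=\tO((n^3+m)/\epsilon^2)$ one-point calls, the average $\bar x=T^{-1}\sum_tx_t$ satisfies, with probability at least $1-1/T$,
\[
f_0(\bar x)-f_0^*\leq\epsilon,\qquad f_i(\bar x)\leq\epsilon\quad\text{for all }i\in[m].
\]
\end{corollary}
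Indeed, Jensen's inequality gives $f_0(\bar x)-f_0^*\leq\Reg_T/T$ and $f_i(\bar x)\leq\Vio_T/T$.

\subsection{Lower Bound and the Minimax Rate}
In this subsection $X$ is the Euclidean unit ball. We first state the lower bound for a single sequence of functions $h_t$, which can serve as either the objective or a constraint.

\begin{theorem}\label{thm:lower}
There are universal constants $c_0,C_0>0$ with the following property. Suppose that
\[
C_0\sqrt{\frac{\log T}n}\leq r\leq c_0,\qquad 0<\epsilon\leq c_0\min\Big\{r,\ \frac{n}{r\sqrt{T\log T}}\Big\}.
\]
Then there is an adaptive oracle with convex functions $h_t:X\to[0,\frac12]$ such that:
\begin{enumerate}
\item[(i)] each $h_t$ is $(7\epsilon/r)$-Lipschitz and has a $(26\epsilon/r^2)$-Lipschitz gradient;
\item[(ii)] all $h_t$ vanish at a common point of $X$, which is drawn before the first round;
\item[(iii)] the answers are $h_t(x_t)+\xi_t$, where the $\xi_t$ are i.i.d., symmetric and in $[-\frac12,\frac12]$;
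\item[(iv)] every randomized algorithm has $\sum_{t=1}^Th_t(x_t)\geq\epsilon T/2$ with probability at least $3/4$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:lower}
Let $n\geq C\log T$. There is an oracle satisfying Assumptions~\ref{as:oracle} and~\ref{as:convex}, with $1$-Lipschitz functions, against which every algorithm has
\[
\E\,\Reg_T\geq\frac c{\log T}\min\big\{T,\ \sqrt n\,T^{3/4},\ n^{3/2}\sqrt T\big\}.
\]
This holds even if the evaluations are exact. For $m\geq1$, the same lower bound holds for $\E\,\Vio_T$ against an oracle with noisy evaluations and zero objective. If the gradients must also be $1$-Lipschitz, these statements hold with $(nT)^{2/3}$ in place of $\sqrt n\,T^{3/4}$.
\end{corollary}

Let $\mathfrak R(n,m,T)$ be the infimum over algorithms of the supremum, over oracles satisfying Assumptions~\ref{as:oracle} and~\ref{as:convex} on the unit ball, of $\max\{\E\,\Reg_T,\E\,\Vio_T\}$.

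\begin{theorem}\label{thm:minimax}
For all $n\geq1$, $m\geq0$ and $T\geq\max\{n^4,m,3\}$,
\[
c\,\frac{\sqrt{(n^3+m)T}}{\log^{3/2}T}\;\leq\;\mathfrak R(n,m,T)\;\leq\;C\sqrt{(n^3+m)T}\,\log^{5/2}T .
\]
\end{theorem}

\begin{remark}
The middle terms in Corollary~\ref{cor:lower} are the rates of \citet{FKM05} and \citet{ST11}. Up to logarithmic factors, no algorithm improves on them against adaptive oracles when $n^2\leq T\leq n^4$ and $n^2\leq T\leq n^5$, respectively. For $T\geq n^5$, smoothness does not improve the rate $n^{3/2}\sqrt T$.
\end{remark}

\begin{remark}
Here is the idea behind Theorem~\ref{thm:lower}. The function $h_t$ is a bowl of radius about $r$, from which a narrow valley leads to a hidden Gaussian point $y$ at constant distance. Convexity forces the bottom of the bowl to tilt toward $y$, with slope about $\epsilon$. Locating $y$ from this tilt takes about $n^2/(\epsilon r)^2$ calls, which is $n^3/\epsilon^2$ for $r\approx n^{-1/2}$. The valley itself is visible only in directions along which $y$ is displaced from the center by order $r$. If the center were fixed, a little information about $y$ would reveal such a direction. When the center is the posterior mean, the displacement in any direction chosen by the algorithm has mean zero and variance at most $1/(4n)$.
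\end{remark}

\subsection{Detailed Comparison to Earlier Work}
\begin{itemize}
\item \textbf{Model.} \citet{NB22} use two-point feedback, smooth samples and a saddle point, and query outside $X$. Corollary~\ref{cor:static} needs none of these. On the other hand, their method is efficient, needs only second moments, and controls the Euclidean norm of the violation. We control its largest entry, which can be smaller by a factor $\sqrt m$.
\item \textbf{Lower bound.} The convex hull of a paraboloid and a distant point is the example used by \citet{BLS25} to bound the information in one query. The new ingredients are the moving center, which keeps the information small in all $T$ rounds, and a shape for which the posterior is exactly Gaussian in a coupled experiment. The construction of \citet{RH26} instead hides the curvature of a fixed function.
\item \textbf{Upper bound.} Exploratory distributions at several scales go back to \citet{BE18} and \citet{L20}. The latter obtains $n^4$ where Lemma~\ref{lem:explore}(a) has $n^2$. Equations~\eqref{eq:fit} are the optimality conditions of Gaussian variational approximation \citep{OA09}. The stability of a smoothed Hessian under small shifts is used by \citet{LG23}; our proof of it is a form of the gradient estimate of \citet{H93}. Extending the losses beyond $X$ in order to use Gaussians follows \citet{FHLM24}. Lemma~\ref{lem:explore}(b) is the inverse gap weighting of \citet{AL99}.
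\end{itemize}

\section{Conclusion}
For bounded convex functions and an adaptive one-point oracle, we determined the minimax regret and violation on the ball, up to logarithmic factors, for $T\geq\max\{n^4,m\}$. Several questions remain. For the fixed problem~\eqref{eq:problem}, our bound $(n^3+m)/\epsilon^2$ exceeds the known lower bounds by a factor of up to $\sqrt n$ when $m<n^3$. Our lower bound does not cover sequences of functions fixed in advance. It would also be valuable to attain Theorem~\ref{thm:upper} in polynomial time.

\begin{thebibliography}{99}
\small
\bibitem[Abe and Long(1999)]{AL99} N.~Abe and P.~M. Long. Associative reinforcement learning using linear probabilistic concepts. \emph{ICML}, 1999.
\bibitem[Abronin et~al.(2026)]{AGD26} V.~Abronin, A.~Gasnikov, and D.~Dvinskikh. Gradient-free methods for stochastic convex optimization with stochastic functional constraints. arXiv:2609.35946, 2026.
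\bibitem[arXiv:2612.49284(2027)]{Cubic27} Stochastic convex optimization with one-point feedback: breaking the cubic barrier on every convex body. Preprint, arXiv:2612.49284, 2027.
\bibitem[Bakhtiari et~al.(2025)]{BLS25} A.~Bakhtiari, T.~Lattimore, and C.~Szepesv\'ari. Thompson sampling for bandit convex optimisation. \emph{COLT}, 2025.
\bibitem[Boob et~al.(2023)]{BDL23} D.~Boob, Q.~Deng, and G.~Lan. Stochastic first-order methods for convex and nonconvex functional constrained optimization. \emph{Mathematical Programming}, 2023.
\bibitem[Boucheron et~al.(2013)]{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem[Bubeck and Eldan(2018)]{BE18} S.~Bubeck and R.~Eldan. Exploratory distributions for convex functions. \emph{Mathematical Statistics and Learning}, 2018.
\bibitem[Bubeck et~al.(2017)]{BLE17} S.~Bubeck, Y.~T. Lee, and R.~Eldan. Kernel-based methods for bandit convex optimization. \emph{STOC}, 2017.
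\bibitem[Chen and Giannakis(2019)]{CG19} T.~Chen and G.~B. Giannakis. Bandit convex optimization for scalable and dynamic IoT management. \emph{IEEE Internet of Things Journal}, 2019.
\bibitem[Clarkson et~al.(2012)]{CHW12} K.~L. Clarkson, E.~Hazan, and D.~P. Woodruff. Sublinear optimization for machine learning. \emph{Journal of the ACM}, 2012.
\bibitem[Dani et~al.(2008)]{DHK08} V.~Dani, T.~P. Hayes, and S.~M. Kakade. Stochastic linear optimization under bandit feedback. \emph{COLT}, 2008.
\bibitem[Fan(1953)]{F53} K.~Fan. Minimax theorems. \emph{Proceedings of the National Academy of Sciences}, 1953.
\bibitem[Flaxman et~al.(2005)]{FKM05} A.~D. Flaxman, A.~T. Kalai, and H.~B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. \emph{SODA}, 2005.
\bibitem[Fokkema et~al.(2024)]{FHLM24} H.~Fokkema, D.~van der Hoeven, T.~Lattimore, and J.~J. Mayo. Online Newton method for bandit convex optimisation. \emph{COLT}, 2024. arXiv:2406.06506.
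\bibitem[Foster et~al.(2021)]{FKQR21} D.~J. Foster, S.~M. Kakade, J.~Qian, and A.~Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
\bibitem[Foster et~al.(2022)]{FRSS22} D.~J. Foster, A.~Rakhlin, A.~Sekhari, and K.~Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.
\bibitem[Hamilton(1993)]{H93} R.~S. Hamilton. A matrix Harnack estimate for the heat equation. \emph{Communications in Analysis and Geometry}, 1993.
\bibitem[He and Zhang(2026)]{HZ26} L.~He and L.~Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942, 2026.
\bibitem[Lattimore(2020)]{L20} T.~Lattimore. Improved regret for zeroth-order adversarial bandit convex optimisation. \emph{Mathematical Statistics and Learning}, 2020.
\bibitem[Lattimore and Gy\"orgy(2021)]{LG21} T.~Lattimore and A.~Gy\"orgy. Mirror descent and the information ratio. \emph{COLT}, 2021.
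\bibitem[Lattimore and Gy\"orgy(2023)]{LG23} T.~Lattimore and A.~Gy\"orgy. A second-order method for stochastic bandit convex optimisation. \emph{COLT}, 2023. arXiv:2302.05371.
\bibitem[Mannor et~al.(2009)]{MTY09} S.~Mannor, J.~N. Tsitsiklis, and J.~Y. Yu. Online learning with sample path constraints. \emph{Journal of Machine Learning Research}, 2009.
\bibitem[Nguyen and Balasubramanian(2022)]{NB22} A.~Nguyen and K.~Balasubramanian. Stochastic zeroth-order functional constrained optimization: oracle complexity and applications. arXiv:2210.04273, 2022.
\bibitem[Opper and Archambeau(2009)]{OA09} M.~Opper and C.~Archambeau. The variational Gaussian approximation revisited. \emph{Neural Computation}, 2009.
\bibitem[Rajaraman and Han(2026)]{RH26} N.~Rajaraman and Y.~Han. The price of hidden curvature: improved lower bounds for bandit convex optimization. arXiv:2607.18652, 2026.
\bibitem[Saha and Tewari(2011)]{ST11} A.~Saha and A.~Tewari. Improved regret guarantees for online smooth convex optimization with bandit feedback. \emph{AISTATS}, 2011.
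\bibitem[Shamir(2013)]{S13} O.~Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. \emph{COLT}, 2013.
\bibitem[Sinha and Vaze(2024)]{SV24} A.~Sinha and R.~Vaze. Optimal algorithms for online convex optimization with adversarial constraints. \emph{NeurIPS}, 2024.
\end{thebibliography}

\clearpage
\begin{center}\Large\textbf{Supplementary Materials}\end{center}

\section{Proofs for Section~\ref{sec:prelim}}
The standard facts (F1)--(F4) used below are stated in Section~\ref{sec:aux}.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stable}}]
Let $\psi(p)=\E\phi(p+z)$. This function is smooth and convex, and Gaussian integration by parts gives
\[
\nabla\psi(p)=\E\nabla\phi(p+z)=\E[\phi(p+z)z],\qquad
\nabla^2\psi(p)=\E[\nabla\phi(p+z)z^\top]=\E[\phi(p+z)(zz^\top-I)].
\]
In particular $0\preceq\nabla^2\psi\preceq\Lambda I$. Taking expectations in $\phi(w)\geq\phi(p+z)+\ip{\nabla\phi(p+z)}{w-p-z}$ shows that
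\begin{equation}\label{eq:critical}
\nabla\psi(p)=0\quad\Longrightarrow\quad\inf\phi\geq\psi(p)-\tr\nabla^2\psi(p).
\end{equation}
Applied to $\bar\phi$ at $p=0$, this proves the first claim. That claim does not involve $\Lambda$ or $L$.

We next show that $\nabla^2\psi$ varies slowly. Let $\kappa=\Delta/(4n)$, let $0\preceq W\preceq I$, and put $h(p)=\tr(W\nabla^2\psi(p))+\kappa$. The distributional Hessian of a convex function is a positive semidefinite matrix-valued measure. Hence $h(p)=\int e^{-\|x-p\|^2/2}\,d\nu(x)$ for a nonnegative measure $\nu$. By H\"older's inequality, $\log h(p)+\|p\|^2/2$ is convex. Thus the function $u=\log((n\Lambda+\kappa)/h)$ satisfies $\nabla^2u\preceq I$, and also $0\leq u\leq L$. From
\[
0\leq u(p-\nabla u(p))\leq u(p)-\tfrac12\|\nabla u(p)\|^2
\]
we get $\|\nabla u\|\leq\sqrt{2L}$. Let $\rho=1/(3\sqrt L)$. Since $\sqrt2/3<\log2$, we have $h(0)/2\leq h(p)\leq2h(0)$ whenever $\|p\|\leq\rho$. Write $H=\nabla^2\psi(0)$. Taking $W=ee^\top$ for unit vectors $e$, and then $W=I$, gives
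\begin{equation}\label{eq:slow}
\nabla^2\psi(p)\succeq\tfrac12(H-\kappa I),\qquad\tr\nabla^2\psi(p)\leq2\tr H+\kappa\qquad(\|p\|\leq\rho).
\end{equation}

Now let $\sigma=(\E(\phi-\bar\phi)^2(z))^{1/2}\leq\Delta/(16n\sqrt L)$. The integration by parts formulas, Cauchy--Schwarz and~\eqref{eq:fit} give
\[
|\psi(0)-\E\bar\phi(z)|\leq\sigma,\qquad\|\nabla\psi(0)\|\leq\sigma,\qquad\Big\|H-\frac\Delta nI\Big\|\leq\sqrt2\,\sigma\leq\frac\Delta{10n}.
\]
By~\eqref{eq:slow}, every unit vector $e$ satisfies
\[
\ip{\nabla\psi(\rho e)}e\geq-\sigma+\frac\rho2\Big(\frac9{10}-\frac14\Big)\frac\Delta n\geq\Big(\frac{13}{120}-\frac1{16}\Big)\frac\Delta{n\sqrt L}>0 .
\]
So the minimum of $\psi$ over the ball of radius $\rho$ is attained at an interior point $p$, where $\nabla\psi(p)=0$. By convexity, $\psi(p)\geq\psi(0)-\rho\sigma\geq\inf\bar\phi-2\sigma$. Finally,~\eqref{eq:critical} and~\eqref{eq:slow} give $\inf\phi\geq\inf\bar\phi-2\sigma-2.2\Delta-\kappa\geq\inf\bar\phi-3\Delta$.
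\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:explore}(a)}]
We regard $f$ and $\bar f$ as convex functions $X\to[-1,1]$.

\emph{Step 1: extension to $\R^n$.} Around each point of $K$ there is a ball of radius $1/T$ contained in $X$. Hence $f$ is $2T$-Lipschitz on $K$. Let $d(x)$ be the distance from $x$ to $K$, and define
\[
f^\circ(x)=\min_{y\in K}\{f(y)+2T\|x-y\|\},\qquad f^{\rm e}(x)=f^\circ(x)+T^4d(x).
\]
Both functions are convex, agree with $f$ on $K$, and have minimum $\min_Kf$. They are $2T$-Lipschitz and $2T^4$-Lipschitz, respectively. Also $|f^\circ-\bar f^\circ|\leq2$ everywhere. Let $[x]$ be a point of $\cN$ nearest to $x$. Then
\begin{equation}\label{eq:round}
|f^\circ(x)-f([x])|\leq2T\big(d(x)+T^{-4}\big).
\end{equation}

\emph{Step 2: fitting a Gaussian.} Fix $\Delta\in[32n\sqrt L/T,\,1]$. Over $\mu\in\R^n$ and invertible matrices $S$, minimize
\[
\E\bar f^{\rm e}(\mu+Sz)-\frac\Delta n\log|\det S| .
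\]
We have $\bar f^{\rm e}(x)\geq-1+T^4(\|x\|-n)$ and $\E\|\mu+Sz\|\geq\max\{\|\mu\|,\frac23\|S\|\}$, while $\log|\det S|\leq n\log\|S\|$. So on a sublevel set, $(\mu,S)$ is bounded and $\det S$ is bounded away from zero. Hence a minimizer $(\mu,S)$ exists.

Put $\mathsf x=\mu+Sz$, $\bar\phi(z)=\bar f^{\rm e}(\mathsf x)$ and $\phi(z)=f^{\rm e}(\mathsf x)$. For an arbitrary vector $v$ and matrix $M$, differentiate the objective along $(\mu+sSv,\,S(I+sM))$ at $s=0$. This gives $\E\ip{\nabla\bar\phi(z)}{v+Mz}=(\Delta/n)\tr M$, which is~\eqref{eq:fit}. The first claim of Lemma~\ref{lem:stable} now yields
\begin{equation}\label{eq:mean}
\E\bar f^\circ(\mathsf x)+T^4\,\E d(\mathsf x)\leq\min_K\bar f+\Delta .
\end{equation}
In particular $\E d(\mathsf x)\leq T^{-4}$. So $\E\|\mathsf x\|\leq2n$ and $\|S\|\leq3n$. Thus $\phi$ and $\bar\phi$ are $\Lambda$-Lipschitz with $\Lambda=6nT^4$, and $\log(1+4n^2\Lambda/\Delta)\leq\log(1+24n^3T^5)\leq L$.

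\emph{Step 3: one scale.} Let $\pi_\Delta$ be the law of $[\mathsf x]$. It does not depend on $f$. By~\eqref{eq:round} and~\eqref{eq:mean},
\begin{equation}\label{eq:scale1}
\pi_\Delta(\bar f)\leq\min_K\bar f+2\Delta .
\end{equation}
Let $E=(\phi-\bar\phi)(z)-(f-\bar f)([\mathsf x])$. The terms $T^4d$ cancel in $\phi-\bar\phi$, so $|E|\leq4$. By~\eqref{eq:round}, $\E|E|\leq8T^{-3}$. Hence $\E E^2\leq32T^{-3}\leq T^{-2}$. Lemma~\ref{lem:stable} and the triangle inequality therefore give
\begin{equation}\label{eq:scale2}
\min_Kf<\min_K\bar f-3\Delta\quad\Longrightarrow\quad
\pi_\Delta\big((f-\bar f)^2\big)^{1/2}\geq\frac\Delta{16n\sqrt L}-\frac1T\geq\frac\Delta{32n\sqrt L}.
\end{equation}

\emph{Step 4: mixing the scales.} Let $\Delta_0=2^{18}n^2L\eta$, which is at least $32n\sqrt L/T$. If $\Delta_0>1$, then the left side of~\eqref{eq:explore} is at most $2\eta\leq2\eta\Delta_0\leq\Psi\eta^2$ for any $\pi$. Otherwise let $\Delta_j=2^j\Delta_0$, and let $J\leq\log_2T$ be the last index with $\Delta_J\leq1$. Define $\pi=\sum_{j=0}^Jp_j\pi_{\Delta_j}$, where $p_j=2^{-j-1}$ for $j\geq1$ and $p_0\geq\frac12$ is the remaining mass. By~\eqref{eq:scale1},
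\[
\pi(\bar f)-\min_K\bar f\leq(J+2)\Delta_0 .
\]
Write $D^2=\pi((f-\bar f)^2)$ and $\theta=\min_K\bar f-\min_Kf\leq2$. If $\theta>3\Delta_0$, there is $j\leq J$ with $3\Delta_j<\theta\leq6\Delta_j$. Then~\eqref{eq:scale2} gives
\[
D^2\geq\frac{2^{-j-1}\Delta_j^2}{2^{10}n^2L}=2^7\eta\Delta_j\geq16\eta\theta .
\]
So $\eta\theta\leq3\eta\Delta_0+D^2/16$ in all cases. Also $\eta\,\pi(f-\bar f)\leq\eta D\leq D^2/16+4\eta^2$. Adding the three estimates, we obtain
\[
\eta\Big(\pi(f)-\min_Kf\Big)\leq\frac{D^2}8+4\eta^2+(J+5)\eta\Delta_0\leq\frac{D^2}8+2^{20}n^2L^2\eta^2 .
\]
Since $\cN\subset K$, this proves~\eqref{eq:explore}.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:explore}(b)}]
Let $g=\bar f-\min\bar f$ and $\pi(a)=(\beta+g(a)/(16\eta))^{-1}$. The total mass is at least $1$ for $\beta=1$ and at most $1$ for $\beta=|\cA|$. So we can choose $\beta\in[1,|\cA|]$ to make it $1$. With $D^2=\pi((f-\bar f)^2)$, we have $\eta\,\pi(g)\leq16|\cA|\eta^2$ and $\eta\,\pi(f-\bar f)\leq D^2/16+4\eta^2$. Moreover,
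\[
\eta\big(\bar f(y)-f(y)\big)\leq\frac{\pi(y)(f-\bar f)^2(y)}{16}+\frac{4\eta^2}{\pi(y)}\leq\frac{D^2}{16}+4|\cA|\eta^2+\frac{\eta g(y)}4 .
\]
Inserting these bounds into $\pi(f)-f(y)=\pi(f-\bar f)+\pi(g)-g(y)+\bar f(y)-f(y)$ proves the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:learner}}]
\emph{Existence.} Write $q=q_t$, which has full support. Use the variables $\pi(a)$ and $h(y,a,o)=\pi(a)q^{a,o}(y)$. We restrict them to the compact convex set on which $\pi$ is a distribution, $\sum_yh(y,a,o)=\pi(a)$, and $h(y,a,o)\geq\pi(a)q(y)/T$. When $\pi(a)=0$ we take $q^{a,o}=q$.

The nonlinear terms on the left of~\eqref{eq:step} are nonnegative multiples of $\pi(a)^{3/2}h(y,a,o)^{-1/2}$, read as $0$ when $\pi(a)=0$. This is the perspective of the convex function $h\mapsto h^{-1/2}$, and it is at most $\pi(a)\sqrt{T/q(y)}$. It is therefore convex and continuous on our set. By (F1), it suffices to satisfy~\eqref{eq:step} on average over an arbitrary finitely supported law of $(f,y)$.

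Fix such a law. Let $f_y\in\cF$ be the conditional mean of $f$ given $y$, chosen arbitrarily in $\cF$ if $y$ has probability zero. The left side of~\eqref{eq:step} is affine in $f$, so we may replace $f$ by $f_y$. Put
\[
\bar f=\sum_yq(y)f_y,\qquad P_y(o|a)=\frac{1+of_y(a)}2,\qquad\bar P(o|a)=\frac{1+o\bar f(a)}2 .
\]
Take the distribution $\pi$ given by Definition~\ref{def:explore} for $\bar f$, and set
\[
q^{a,o}(y)=\Big(1-\frac1T\Big)\frac{q(y)P_y(o|a)}{\bar P(o|a)}+\frac{q(y)}T .
\]
If $\bar P(o|a)=0$, then all $P_y(o|a)$ vanish, and we set $q^{a,o}=q$.

The total variation distance between $P_y(\cdot|a)$ and $\bar P(\cdot|a)$ is $\tau=|f_y(a)-\bar f(a)|/2$. By Cauchy--Schwarz, $\sum_o\sqrt{P_y(o|a)\bar P(o|a)}\leq\sqrt{1-\tau^2}\leq1-\tau^2/2$. Since $(1-1/T)^{-1/2}\leq1+1/T$, it follows that
\[
\sum_oP_y(o|a)\sqrt{\frac{q(y)}{q^{a,o}(y)}}\leq1+\frac1T-\frac{(f_y(a)-\bar f(a))^2}8 .
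\]
Averaging over $a\sim\pi$ and adding~\eqref{eq:explore} gives~\eqref{eq:step} for every pair $(f_y,y)$, as required.

\emph{Regret.} Let $r_s(y)=\pi_s(\ell_s)-\ell_s(y)$. Given the past and $\ell_s$, inequality~\eqref{eq:step} bounds the mean of $\sqrt{q_s(y)/q_{s+1}(y)}$ by $\exp(\Psi\eta^2+1/T-\eta r_s(y))$. Hence
\[
M_t(y)=\sqrt{\frac{q_1(y)}{q_{t+1}(y)}}\,\exp\Big(\eta\sum_{s\leq t}r_s(y)-t\Psi\eta^2-\frac tT\Big)
\]
is a nonnegative supermartingale with $M_0(y)=1$. By (F2) and a union bound, $M_t(y)\leq|\cA|T^3$ for all $t$ and $y$, except with probability $T^{-3}$. The square root is at least $|\cA|^{-1/2}$, so on this event
\[
\eta\sum_{s\leq t}r_s(y)\leq T\Psi\eta^2+1+\tfrac32\log|\cA|+3\log T .
\]
By (F2) again, $\sum_{s\leq t}(\ell_s(a_s)-\pi_s(\ell_s))\leq3\sqrt{T\log T}$ for all $t\leq T$, except with probability $T^{-3}$.
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

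\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
If $T<\max\{32,nL\}$, then $B\geq T$ for large $C_1$ and there is nothing to prove. Otherwise the primal $\eta$ is at least $1/T$, so Lemma~\ref{lem:explore} applies.

Put $g_{t,0}=0$ and $g_{t,j}=f_{t,j}$ for $j\in[m]$. Phase $k\geq0$ consists of the rounds with $\lambda=2^k$. In this phase let $\alpha=\lambda/(1+\lambda)\in[\frac12,1)$. The feedback given to the primal and dual learners is unbiased for the losses
\[
x\mapsto(1-\alpha)f_{t,0}(x)+\alpha g_{t,j_t}(x)\qquad\text{and}\qquad j\mapsto-\alpha g_{t,j}(x_t),
\]
respectively. The draws $x_t$ and $j_t$ are conditionally independent of each other and of the functions of round $t$. So Lemma~\ref{lem:learner} applies to both learners. Every $x\in X$ and every convex $\ell:X\to[-1,1]$ satisfy $\ell([(1-1/T)x])\leq\ell(x)+3/T$. Hence the primal guarantee extends from $\cN$ to $X$ at an additive cost of $3$.

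With sums over the rounds of phase $k$, define
\[
S_k=\alpha\sum_tg_{t,j_t}(x_t),\qquad R_k(x)=\sum_t\big(f_{t,0}(x_t)-f_{t,0}(x)\big).
\]
For large $C_1$, the following hold except with conditional probability $6T^{-3}$ given the start of the phase:
\begin{align}
(1-\alpha)R_k(x)+S_k&\leq B&&\text{for all }x\in X^*,\label{eq:P}\\
\alpha\sum_tg_{t,j}(x_t)-S_k&\leq B&&\text{for all }j\in\{0,\dots,m\},\label{eq:D}\\
\Big|\sum_tW_t-S_k\Big|&\leq B.\label{eq:A}
\end{align}
Here~\eqref{eq:P} is the primal guarantee combined with $g_{t,j}(x)\leq0$ on $X^*$. Inequality~\eqref{eq:D} is the dual guarantee, and~\eqref{eq:A} follows from (F2). All three bounds are uniform in time, so they apply at the random end of the phase. There are at most $T$ phases, so the bounds hold in all of them with probability at least $1-1/T$. We work on this event.

Taking $j=0$ in~\eqref{eq:D} gives $S_k\geq-B$. By~\eqref{eq:P}, every phase therefore satisfies $R_k(x)\leq2(1+2^k)B$ for $x\in X^*$. If the phase ends with a doubling, then $S_k\geq3B$ by~\eqref{eq:A}, and~\eqref{eq:P} gives
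\begin{equation}\label{eq:neg}
R_k(x)\leq-2(1+2^k)B .
\end{equation}
Let $k^*$ be the last phase. Then
\[
\Reg_T\leq2B\Big(1+2^{k^*}-\sum_{k<k^*}(1+2^k)\Big)=2B(2-k^*)\leq4B .
\]
Since $X^*$ is nonempty and $R_k(x)\geq-2T$, inequality~\eqref{eq:neg} forces $2^k\leq T$. So there are at most $2+\log_2T$ phases. In each phase $\sum_tW_t\leq4B+1$. By~\eqref{eq:A} and~\eqref{eq:D}, $\sum_tf_{t,j}(x_t)\leq2(6B+1)\leq14B$ for all $j\in[m]$. Summing over the phases bounds $\Vio_T$.
\end{proof}

We now turn to the lower bound. Fix a twice continuously differentiable function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Let $b(\rho)=1+\rho^2$ for $\rho\leq3$, and $b(\rho)=6\rho-8$ for $\rho\geq3$. For $R>0$ and $w\in\R^n$, define
\[
G_w(u)=b(\|u\|)-\frac{16}{R^2}\,\chi(\|u\|)\,\ip wu .
\]
The value $G_w(u)$ is affine in $w$. The next lemma lowers $G_w$ to zero at $w$ without changing it in directions nearly orthogonal to $w$.

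\begin{lemma}\label{lem:valley}
There is a universal constant $R_0$ with the following property. If $R\geq R_0$ and $R/2\leq\|w\|\leq2R$, then there is a convex function $F_w:\R^n\to[0,\infty)$ which is $7$-Lipschitz, has a $26$-Lipschitz gradient, vanishes at $w$, and satisfies
\[
F_w(u)=G_w(u)\geq\tfrac12\qquad\text{whenever}\quad|\ip uw|\leq\|u\|/6 .
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:valley}}]
Let $v=16w/R^2$, so that $\|v\|\leq32/R$ and $\ip vw\geq4$. The function $P(u)=\chi(\|u\|)\ip vu$ is twice continuously differentiable and vanishes for $\|u\|\geq3$. Its value, gradient and Hessian have norm at most $C\|v\|$, where $C$ depends only on $\chi$. Choose $R_0$ so that these three norms are at most $\frac12$, and so that $10\|v\|\sup|\chi'|\leq1$.

The function $u\mapsto b(\|u\|)$ is $6$-Lipschitz and continuously differentiable. Its Hessian is $2I$ for $\|u\|<3$, and lies between $0$ and $2I$ for $\|u\|>3$. It follows that $G_w$ is convex and $7$-Lipschitz, has a $3$-Lipschitz gradient, and is at least $\frac12$.

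Let $Q(u)=13\|u-w\|^2$. Define $F_w$ as the supremum of all affine functions that lie below both $G_w$ and $Q$. The zero function is one of them, so $0\leq F_w\leq Q$ and $F_w(w)=0$. Each of them has slope at most $7$, so $F_w$ is $7$-Lipschitz. In terms of convex conjugates, $F_w=(\max\{G_w^*,Q^*\})^*$. By (F4), both $G_w^*$ and $Q^*$ are $\frac1{26}$-strongly convex. So is their maximum, and hence $\nabla F_w$ is $26$-Lipschitz.

Now suppose $|\ip uw|\leq\|u\|/6$. Write $\rho=\|u\|$ and $e=u/\rho$, with $e=0$ if $u=0$. Let $\ell$ be the tangent plane of $G_w$ at $u$. A direct computation gives
\[
\ell(w)=\big(b(\rho)-\rho b'(\rho)\big)+b'(\rho)\ip ew-\chi(\rho)\ip vw-\chi'(\rho)\big(\ip ew-\rho\big)\ip vu .
\]
The first term equals $1-\min\{\rho,3\}^2$, and the second is at most $1$. The last term vanishes unless $2<\rho<3$, and then its absolute value is at most $10\|v\|\sup|\chi'|\leq1$. Therefore
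\[
\ell(w)\leq1+1-4\quad\text{if }\rho\leq2,\qquad\qquad\ell(w)\leq-3+1+0+1\quad\text{if }\rho>2 .
\]
In both cases $\ell(w)\leq-1$. So for every $u'$,
\[
\ell(u')\leq-1+7\|u'-w\|\leq13\|u'-w\|^2=Q(u').
\]
Thus $\ell$ lies below both $G_w$ and $Q$. We conclude that $G_w(u)=\ell(u)\leq F_w(u)\leq G_w(u)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Take $c_0=\min\{1/768,1/(2R_0)\}$, and put $R=1/(2r)\geq R_0$ and $s=1/(8\sqrt{\log T})$. Let $y\sim N(0,I/(4n))$ and let $\zeta_1,\dots,\zeta_T$ be standard normal. These variables are independent of each other and of the random seed $\omega$ of the algorithm. We first run the algorithm in an auxiliary Gaussian experiment, extending it arbitrarily to answers outside $[-1,1]$. We then construct a valid oracle that reproduces this experiment with probability at least $3/4$.

\emph{Step 1: the Gaussian experiment.} Given a center $\mu_t$ and the query $x_t$, put
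\[
u_t=\frac{x_t-\mu_t}r,\qquad w_t=\frac{y-\mu_t}r,\qquad a_t=64\,\epsilon r\,\chi(\|u_t\|)\,u_t .
\]
The answer in this experiment is
\[
Y_t=\epsilon G_{w_t}(u_t)+s\zeta_t=\epsilon b(\|u_t\|)-\ip{a_t}{y-\mu_t}+s\zeta_t .
\]
The centers are defined recursively, starting from $\mu_1=0$, by
\begin{equation}\label{eq:kalman}
J_t=4nI+s^{-2}\sum_{k<t}a_ka_k^\top,\qquad
\mu_t=s^{-2}J_t^{-1}\sum_{k<t}a_k\Big(\epsilon b(\|u_k\|)+\ip{a_k}{\mu_k}-Y_k\Big).
\end{equation}
Thus $\mu_t$ is a deterministic function of the earlier queries and answers.

Let $\mathcal H_t=\sigma(\omega,Y_1,\dots,Y_{t-1})$. The vectors $x_t,\mu_t,u_t,a_t$ are $\mathcal H_t$-measurable. The expression in parentheses in~\eqref{eq:kalman} equals $\ip{a_k}y-s\zeta_k$. So each answer is a linear measurement of $y$ with Gaussian noise, along a vector determined by the past. Bayes' formula and induction give
\begin{equation}\label{eq:posterior}
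y-\mu_t\mid\mathcal H_t\;\sim\;N(0,J_t^{-1}).
\end{equation}

\emph{Step 2: the posterior stays spread out.} We have $\|a_k\|\leq192\epsilon r$, and the assumption on $\epsilon$ gives $192\epsilon r\sqrt T/s\leq2n$. Hence $\tr J_t\leq8n^2$. Since $\tr J_t^{-1}\geq n^2/\tr J_t$, we obtain
\[
J_t^{-1}\preceq\frac I{4n},\qquad\frac18\leq\tr J_t^{-1}\leq\frac14 .
\]
The assumption on $r$ gives $n\geq nr^2\geq C_0^2\log T$, so we may assume $n\geq18$. By~\eqref{eq:posterior} and (F3), the conditional variance of $\|y-\mu_t\|$ is at most $1/(4n)$. Its conditional mean therefore lies in $[\frac13,\frac12]$.

Let $\mathcal G$ be the event that for all $t\leq T$,
\begin{equation}\label{eq:good}
\tfrac14\leq\|y-\mu_t\|\leq1,\qquad|\ip{u_t}{w_t}|\leq\|u_t\|/6,\qquad|s\zeta_t|\leq\tfrac12 .
\end{equation}
By (F3), the first condition fails in a given round with probability at most $2e^{-n/72}$. Given $\mathcal H_t$, the variable $\ip{u_t}{w_t}$ is a centered Gaussian with variance at most $\|u_t\|^2/(4nr^2)$. So the second condition fails with probability at most $2e^{-nr^2/18}$. The third fails with probability at most $2T^{-8}$. For large $C_0$,
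\[
\Prob(\mathcal G^c)\leq2T\big(e^{-n/72}+e^{-nr^2/18}+T^{-8}\big)\leq\tfrac14 .
\]

\emph{Step 3: the oracle.} The oracle draws $y$ and the $\zeta_t$ as above. Before round $t$ it computes $\mu_t$ from the actual history by~\eqref{eq:kalman}, and sets $w_t=(y-\mu_t)/r$. If $\|y\|\leq1$ and $\frac14\leq\|y-\mu_t\|\leq1$, then $R/2\leq\|w_t\|\leq2R$, and the oracle chooses
\[
h_t(x)=\epsilon\,F_{w_t}\Big(\frac{x-\mu_t}r\Big).
\]
Otherwise it chooses $h_t=0$. This choice does not use $x_t$. The answer is $h_t(x_t)+\xi_t$, where $\xi_t=s\zeta_t\mathbf 1\{|s\zeta_t|\leq\frac12\}$.

Properties (i) and (iii) follow from Lemma~\ref{lem:valley} and the construction. Property (ii) holds with the point $y$ if $\|y\|\leq1$, and with the origin otherwise. Together, (i) and (ii) give $0\leq h_t\leq14\epsilon/r\leq\frac12$ on $X$.

Run the two experiments with the same $(y,\zeta,\omega)$, and suppose that $\mathcal G$ occurs in the Gaussian one. The first condition in~\eqref{eq:good} at $t=1$ gives $\|y\|\leq1$. If the two histories agree before round $t$, then so do $\mu_t$ and $x_t$. By~\eqref{eq:good} and Lemma~\ref{lem:valley},
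\[
h_t(x_t)=\epsilon G_{w_t}(u_t)\geq\epsilon/2,\qquad\xi_t=s\zeta_t .
\]
So the answers agree in round $t$ as well. By induction, $h_t(x_t)\geq\epsilon/2$ for all $t$ on $\mathcal G$, which proves (iv).
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:lower}}]
Use $h_t$ as the objective or as the first constraint, and let all other functions be zero, with exact answers. An algorithm that queries another index simply ignores the value $h_t(x_t)+\xi_t$, which the oracle still computes. So Theorem~\ref{thm:lower} applies. By (ii), Assumption~\ref{as:convex} holds, and the regret or the violation, respectively, equals $\sum_th_t(x_t)\geq0$. Its mean is at least $3\epsilon T/8$. For exact evaluations, use the objective $h_t+\xi_t$. It is convex, takes values in $[-1,1]$, and gives the same regret.

It remains to choose the parameters. Let $p=1$ in the Lipschitz case and $p=2$ in the smooth case. Put $a=n/\sqrt{T\log T}$ and $r_{\min}=C_0\sqrt{\log T/n}$. Then $r_{\min}\leq c_0$ when $n\geq C\log T$. Let $r$ be the point of $[r_{\min},c_0]$ nearest to $a^{1/(p+1)}$, and let $\epsilon=c_0\min\{r^p,a/r\}$. Then $7\epsilon/r\leq1$, and also $26\epsilon/r^2\leq1$ if $p=2$. Considering the three possible positions of $a^{1/(p+1)}$ gives
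\[
\epsilon\geq c\min\big\{1,\ a^{p/(p+1)},\ a/r_{\min}\big\}.
\]
Multiplying by $T$ proves the stated bounds.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:minimax}}]
The upper bound follows from Theorem~\ref{thm:upper}, since $L\leq C\log T$ and the failure event contributes at most $2$ to each expectation.

If $n\geq C\log T$, then Corollary~\ref{cor:lower} and $T\geq n^4$ give $\mathfrak R\geq c\,n^{3/2}\sqrt T/\log T$. If $n<C\log T$, then $n^{3/2}\leq C\log^{3/2}T$. In both cases it remains only to prove $\mathfrak R\geq c\sqrt{(m+1)T}$. This is a standard testing argument with fixed functions; compare \citet{AGD26}. Write $x^{(1)}$ for the first coordinate of $x$, and let all answers take values in $\{-1,1\}$.

Let $m\geq1$, $f_0(x)=-x^{(1)}$ and $\gamma=\frac14\sqrt{m/T}\leq\frac14$. Under $\Prob_0$ all constraints are zero. Choose a constraint $j$ that is queried at most $T/m$ times in expectation under $\Prob_0$. Under $\Prob_j$ it is replaced by $f_j(x)=\gamma x^{(1)}$. Each query of constraint $j$ contributes at most $\gamma^2$ to $\mathrm{KL}(\Prob_0\|\Prob_j)$. So this divergence is at most $1/16$, and by Pinsker's inequality the total variation distance is at most $1/4$.

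Let $A=\{\sum_tx_t^{(1)}\geq T/2\}$. Either $\Prob_0(A^c)\geq3/8$ or $\Prob_j(A)\geq3/8$. In the first case, the regret $\sum_t(1-x_t^{(1)})\geq0$ has mean at least $3T/16$ under $\Prob_0$. In the second, the violation has mean at least $3\gamma T/16$ under $\Prob_j$. Both are at least $c\sqrt{mT}$.

For $m=0$, use $f_0(x)=\pm x^{(1)}/(4\sqrt T)$. The two laws have divergence at most $3/16$, and hence total variation distance at most $1/3$. So for one of the two signs, the event $\{\pm\sum_tx_t^{(1)}\geq0\}$ has probability at least $1/3$. The regret is always nonnegative, and on this event it is at least $\sqrt T/4$.
\end{proof}

\section{Auxiliary results}\label{sec:aux}
We used the following standard facts.
\begin{itemize}
\item[(F1)] \emph{Minimax theorem} \citep{F53}. Consider a family of continuous convex functions on a compact convex set. If every finite convex combination of them has minimum at most $v$, then there is a point at which all of them are at most $v$.
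\item[(F2)] \emph{Maximal inequalities of Ville and Azuma--Hoeffding.} A nonnegative supermartingale started at $1$ ever reaches $a>0$ with probability at most $1/a$. Suppose a martingale starts at $0$ and each of its increments lies in a predictable interval of length $2$. Then it reaches $a>0$ within $T$ steps with probability at most $e^{-a^2/(2T)}$.
\item[(F3)] \emph{Gaussian concentration} \citep{BLM13}. If $g:\R^n\to\R$ is $\sigma$-Lipschitz, then $\mathrm{Var}\,g(z)\leq\sigma^2$ and $\Prob(|g(z)-\E g(z)|\geq a)\leq2e^{-a^2/(2\sigma^2)}$ for all $a>0$.
\item[(F4)] \emph{Conjugate duality.} A closed proper convex function on $\R^n$ is finite and differentiable with a $\beta$-Lipschitz gradient if and only if its conjugate is $(1/\beta)$-strongly convex.
\end{itemize}

\end{document}
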